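# Lower bounds for testing matched pairs with a single arm missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for equal means in matched pairs with one incomplete arm are usually derived for data missing completely at random, and then applied to data missing at random (MAR). We study what this step costs. The pairs are bivariate normal, a fixed fraction $\kappa$ of them is complete, and MAR has its whole-sample meaning, so that the missingness of one subject may depend on observed values of others. We ask for the smallest critical value at which the local power curve of the Wald test can be matched by a test that keeps its asymptotic level under all MAR mechanisms.

At a given design stratified by the first component, the normal quantile can be matched if and only if complete and incomplete subjects have the same limiting mean in that component. The worst case over such designs and over $\kappa$ is an explicit constant, 2.716 at the 5% level. If one test must match the Wald test under all MAR mechanisms, the answer is $(1+o(1))\sqrt{2\log(1/\kappa)}$ as $\kappa\to0$. If it must do so only at all stratified designs, the answer is the same up to a factor of order $\log\log(1/\kappa)$.

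## 1 Introduction

In many paired studies one measurement is available for every subject and the other for only a few. In the breast cancer data analysed by Amro, Pauly and Ramosaj [1], all 90 patients provided tumour tissue and 16 also provided normal tissue. Tests of equal means for this pattern include the likelihood-based test of Little [2], the combination test of Qi et al. [3] and the three bootstrap tests of [1].

The bootstrap tests are proved to be asymptotically correct when data are missing completely at random (MCAR). For MAR, the evidence in [1] is a simulation study, which suggests that the level is not much affected. A recent extension to functional data also assumes MCAR and names MAR as a relevant next step [4]. In [1], MAR is defined for the sample as a whole, and the simulated mechanism uses this freedom: it forms groups from the sample standard deviation of the first components.

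We ask whether any test, of whatever form, can extend the guarantee of [1] to MAR without losing power. We make the task easy by assuming normality and by fixing the number of complete pairs in advance, which rules out optional stopping. Power is expressed as the critical value of a two-sided Wald test. The answer depends on where power is required.

| Power is required at | Smallest attainable critical value | Result |
|---|---|---|
| one balanced stratified design | $z_{1-\alpha/2}$ | Theorem 3.1 |
| one unbalanced stratified design | $z_{1-\alpha/2}$ is not attainable | Theorem 3.1 |
| one stratified design, worst case | $c_\alpha$, with $c_{0.05}=2.716$ | Theorem 3.2 |
| all MAR mechanisms, $\kappa\to0$ | $(1+o(1))\sqrt{2\log(1/\kappa)}$ | Theorem 4.1 |
| all stratified designs, $\kappa\to0$ | $\{\log(1/\kappa)\}^{1/2+o(1)}$ | Theorem 4.2 |

The lower bounds also apply in every larger model, including that of [1]. The upper bounds are proved for normal data.

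Section 2 sets up the model and defines these terms. Section 3 treats a single design, and Section 4 all designs at once. Section 5 relates the results to earlier work, and Section 6 discusses their scope. All proofs are in the supplement.

## 2 Statistical Model and Hypotheses

Let $(X_{1j},X_{2j})^\top$, $j=1,\dots,n$, be i.i.d. bivariate normal with means $\mu_1,\mu_2$ and a positive definite covariance matrix. We test $H_0:\delta=0$ against $\delta\ne0$ at level $\alpha\in(0,1)$, where $\delta=\mu_1-\mu_2$. With $\sigma_1^2=\operatorname{Var}X_{1j}$ and $U_j=(X_{1j}-\mu_1)/\sigma_1$, write
$$D_j:=X_{1j}-X_{2j}=\delta+\lambda U_j+\tau e_j ,$$
where $\tau>0$ and all $U_j,e_j$ are independent standard normal.

The first components are always observed. The second are observed for $j$ in a random set $R$. A *mechanism* is the conditional law $p_n(r\mid\mathbf x)$ of $R$ given the full data. Every mechanism below satisfies two assumptions.

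**Assumption 1.** For a fixed $\kappa\in(0,1)$ and every $\mathbf x$, the set $R$ has exactly $n_c=\lfloor\kappa n\rfloor$ elements.

**Assumption 2 (MAR).** For every $r$, the probability $p_n(r\mid \mathbf x)$ does not depend on $(x_{2j})_{j\notin r}$.

Assumption 2 is the definition used in [1], called "everywhere MAR" in [5]. It holds for *sequential* mechanisms, which choose each new subject using only the first components, the second components revealed so far and external randomness. The *size* of a sequence of possibly randomized tests $\varphi_n$ is
$$\sup_{\text{null laws}}\ \limsup_{n\to\infty}\ \sup_{p_n}\ E\varphi_n .$$
The test is *valid* if its size is at most $\alpha$.

Our benchmark is the Wald statistic. Standardize the first components by the mean and standard deviation $\hat\sigma_1$ of all $n$ of them, and call the results $u_j$. Let $m_n$ and $s_n^2$ be the mean and variance of $(u_j)_{j\in R}$, and put $t_n=1+m_n^2+s_n^2$. Regress $D_j$ on $u_j$ over $j\in R$, with intercept $\hat\delta$, slope $\hat\lambda$ and residual variance $\hat\tau^2$. All variances use the number of terms as divisor. Then $\hat\delta$ is the maximum likelihood estimator, and
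$$T_n=\frac{\hat\delta}{\{\hat\lambda^2/n+\hat\tau^2(1+m_n^2/s_n^2)/n_c\}^{1/2}} .$$

Given a null law, we compute $U_j$ and $e_j$ from the data with the parameters of that law. A *local alternative* to it is the bivariate normal law with
$$U_j\sim N(h_0/\sqrt n,1),\qquad e_j\mid U_j\sim N\big((h_1+h_2U_j)/\sqrt n,\,1\big),$$
where $\lim\sqrt n\,\delta=\lambda h_0+\tau h_1\neq0$. A test *attains* $c>0$ at a sequence of mechanisms if, under these mechanisms and along every local alternative,
$$\liminf_{n\to\infty}\ \{E\varphi_n-P(|T_n|>c)\}\ge0 .$$

A *stratified design* divides the subjects, by the ranks of their first components, into a fixed number of consecutive groups. It then draws independent simple random samples from the groups. Group sizes and sample sizes are deterministic. The group proportions have positive limits, and the sampling fractions have limits in $[0,1)$. MCAR is the case of one group.

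Let $\pi(u)$ be the limiting sampling fraction at $U=u$. Let $m$ and $s^2$ be the mean and variance of the density $\pi\phi/\kappa$, where $\phi$ is the standard normal density. The design is *balanced* if $m=0$. Put
$$w(u)=\frac1\kappa\Big\{1-\frac{m(u-m)}{s^2}\Big\},\qquad v=\lambda^2+\tau^2E[\pi(U)w(U)^2],$$
$$Z_n=\frac1{\sqrt{nv}}\Big\{\lambda\sum_{j=1}^nU_j+\tau\sum_{j\in R}w(U_j)e_j\Big\}.$$
Under the design, $(m_n,s_n)$ converges in probability to $(m,s)$, and its law is free of the parameters. We fix $\epsilon_n\to0$ so slowly that the event $\mathcal E_n=\{|m_n-m|+|s_n-s|\le\epsilon_n\}$ has probability tending to one under the design.

**Proposition 2.1.** *Under every null law and every sequence of mechanisms:*

*(a) $\hat\lambda\to\lambda$ and $\hat\tau\to\tau$ in probability. With probability tending to one, $s_n\ge\kappa/3$ and $t_n\le1+6\log(2/\kappa)$.*

*(b) For every stratified design, $(T_n-Z_n)\mathbf 1_{\mathcal E_n}\to0$ in probability.*

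*Moreover, under a stratified design and a local alternative, $T_n$ converges in distribution to $N\big((\lambda h_0+\tau h_1)/\sqrt v,\,1\big)$.*

## 3 Statistics and Asymptotics at a Single Design

We first ask for power at one stratified design only, and let the test be tailored to it.

**Theorem 3.1.** *At a stratified design, a valid test attaining $z_{1-\alpha/2}$ exists if and only if the design is balanced.*

At a balanced design the weight $w$ is constant, and no MAR mechanism with fixed $n_c$ can change the law of an unweighted sum of errors. At an unbalanced design a mechanism can trade subjects of small weight for subjects of large weight. It can use this to move probability from just below the critical value to just above it.

The next theorem gives the largest possible effect. Define
$$\Lambda(c)=\inf_{t\in\mathbb R}\frac{e^{t^2/2}}{\cosh(tc)}=\frac{2e^{-c^2/2}}{M(c)},\qquad M(c)=\max_t\big\{e^{-(t-c)^2/2}+e^{-(t+c)^2/2}\big\},$$
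and let $c_\alpha$ solve $\Lambda(c_\alpha)=\alpha$.

**Theorem 3.2.** *Let $c>0$ and $\eta>0$.*

*(a) For every stratified design, the test $\mathbf 1\{|T_n|>c\}\mathbf 1_{\mathcal E_n}$ attains $c$ at that design and has size at most $\Lambda(c)$.*

*(b) For every sufficiently small $\kappa$ there is a stratified design such that every test attaining $c$ at it has size at least $\Lambda(c)-\eta$.*

*Hence $c_\alpha$ is the smallest critical value that can be attained by a valid test at each stratified design, whatever $\kappa$.*

Numerically, $\Lambda(1.96)=0.293$ and $c_{0.05}=2.716$. So there are designs at which the power of the usual 5% test forces a type-I error of 29% under some MAR mechanism with the same number of complete pairs.

## 4 Critical Values for All Designs

Usually the design is not known in advance. Let $c_{\rm all}(\kappa)$ be the infimum of all $c$ such that one valid test attains $c$ at every sequence of mechanisms. Define $c_{\rm str}(\kappa)$ in the same way, with attainment required only at stratified designs. Clearly $c_{\rm str}\le c_{\rm all}$.

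With $k_n=\lceil\log(t_n/s_n)\rceil$, let
$$C_n^2=z_{1-\alpha/4}^2+2\Big(1+\frac1{k_n}\Big)\log\frac{2k_n(k_n+1)^2s_ne^{2k_n}}{\alpha}.$$

**Theorem 4.1.**

*(a) For every $\kappa$, the test $\mathbf 1\{|T_n|>C_n\}$ is valid.*

*(b) For every null law there are sequential mechanisms under which $|T_n|/\sqrt{2\log(1/\kappa)}\to1$ in probability, as first $n\to\infty$ and then $\kappa\to0$.*

*(c) As $\kappa\to0$, $\;c_{\rm all}(\kappa)=(1+o(1))\sqrt{2\log(1/\kappa)}$.*

By (b), the size of the ordinary Wald test tends to one as the ratio of unpaired to paired subjects grows. A large pool of first components lets the mechanism place the complete pairs very precisely.

One might hope that a better test would lose this much power only when the selection really depends on second components. This is not so.

**Theorem 4.2.** *For all sufficiently small $\kappa$,*
$$c_{\rm str}(\kappa)\ \ge\ \frac{\sqrt{\log(1/\kappa)}}{20\,\log\log(1/\kappa)} .$$
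*This holds even if validity is required only under sequential mechanisms.*

In both lower bounds of this section, the proof gives a mixture of alternatives against which the benchmark has power close to one, while every valid test has power at most about $\alpha$.

## 5 Comparison with Existing Results

**The bootstrap tests.** The three statistics of [1] are quadratic forms in two estimators of $\delta$. The estimators differ by the difference between the first-component means of complete and incomplete subjects. Under a stratified design this converges to $\sigma_1m/(1-\kappa)$, while the covariance estimator has a positive definite limit. If $m\ne0$, all three statistics therefore diverge under $H_0$, and the quantiles of the MCAR bootstrap stay bounded. The MAR rule simulated in [1] is symmetric, so it does not reveal this for normal data. Using $T_n$ removes this bias. Our theorems describe a loss that no change of statistic removes.

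**Ignorability.** Rubin [6] already distinguished likelihood inference, for which MAR suffices, from sampling-distribution inference. Kenward and Molenberghs [7] treat normal pairs with dropout and recommend the observed information, on which $T_n$ is based. Seaman et al. [5] show that under Assumption 2, with distinct parameters, Wald statistics are the same whether or not the mechanism is modelled. Farewell et al. [8] connect MAR with stopping sets. To our knowledge, none of this work bounds the power of tests that are valid under all mechanisms.

The mechanisms of Section 3 are built non-sequentially. That MAR permits non-sequential mechanisms is due to Robins and Gill [9]. The function $\Lambda$ is known from Berger and Sellke [10] as the smallest Bayes factor over symmetric priors. Theorem 3.2 identifies it as an exact worst-case type-I error at a fixed sample size.

**Adaptive regression.** The recursion used for Theorem 4.1 is adapted from an example of Lai and Wei [11]. The Gaussian prior argument follows the idea behind the logarithmic lower bounds of Lattimore [12] and Khamaru et al. [13]. There, covariates can be chosen freely and the logarithm is that of the sample size. Here they come from a finite pool, which determines both the argument $1/\kappa$ and the sharp constant. Those lower bounds locate the loss at an adaptive design. Theorem 4.2 locates it at a design that ignores the responses, and needs a different construction. Theorem 4.1(a) uses the method of mixtures [14].

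## 6 Discussion and Outlook

Even for normal pairs and a fixed number of complete cases, MAR alone does not justify the usual critical values. Our least favourable mechanisms couple the subjects and depend on observed second components. The lower bounds therefore do not apply when subjects drop out independently. They show that a proof of robustness under MAR must use some such additional assumption or give up power.

All results are asymptotic, and the constants in $C_n$ have not been tuned for small samples. The exact order of $c_{\rm str}(\kappa)$ remains open, since our bounds differ by a factor of order $\log\log(1/\kappa)$.

## References

1. Amro L, Pauly M, Ramosaj B. Asymptotic based bootstrap approach for matched pairs with missingness in a single-arm. arXiv:1912.04902, 2019.
2. Little RJA. Inference about means from incomplete multivariate data. *Biometrika* 1976; 63: 593–604.
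3. Qi Q, Yan L, Tian L. Testing equality of means in partially paired data with incompleteness in single response. *Stat Methods Med Res* 2019; 28: 1508–1522.
4. Baumeister M, Pauly M, Smaga Ł. Inference for functional matched pairs with missingness in a single arm. arXiv:2611.37208, 2026.
5. Seaman S, Galati J, Jackson D, Carlin J. What is meant by "missing at random"? *Stat Sci* 2013; 28: 257–268.
6. Rubin DB. Inference and missing data. *Biometrika* 1976; 63: 581–592.
7. Kenward MG, Molenberghs G. Likelihood based frequentist inference when data are missing at random. *Stat Sci* 1998; 13: 236–247.
8. Farewell D, Daniel R, Seaman S. Missing at random: a stochastic process perspective. arXiv:1801.06739, 2018.
9. Robins JM, Gill RD. Non-response models for the analysis of non-monotone ignorable missing data. *Stat Med* 1997; 16: 39–56.
10. Berger JO, Sellke T. Testing a point null hypothesis: the irreconcilability of P values and evidence. *J Am Stat Assoc* 1987; 82: 112–122.
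11. Lai TL, Wei CZ. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann Stat* 1982; 10: 154–166.
12. Lattimore T. A lower bound for linear and kernel regression with adaptive covariates. *Conference on Learning Theory*, 2023.
13. Khamaru K, Deshpande Y, Lattimore T, Mackey L, Wainwright MJ. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
14. Robbins H. Statistical methods related to the law of the iterated logarithm. *Ann Math Stat* 1970; 41: 1397–1409.
15. Hájek J. Limiting distributions in simple random sampling from a finite population. *Publ Math Inst Hung Acad Sci* 1960; 5: 361–374.
16. Hoeffding W. A class of statistics with asymptotically normal distribution. *Ann Math Stat* 1948; 19: 293–325.

## Supplement: Proofs

We fix a null law and write $\mathbf U=(U_1,\dots,U_n)$. The letter $\xi$ denotes a standard normal variable, with distribution function $\Phi$.

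### Proof of Proposition 2.1

By Assumption 2, given $\mathbf U$, $R$ and $(e_j)_{j\in R}$, the remaining errors are independent standard normal. Let $a_j$ be complex functions of $\mathbf U$. Taking this conditional expectation of $\prod_{j\le n}\exp(a_je_j-a_j^2/2)$ gives
$$E\Big[\exp\Big\{\sum_{j\in R}(a_je_j-a_j^2/2)\Big\}\,\Big|\,\mathbf U\Big]=1. \tag{S1}$$
Likewise, if $f_j=f_j(\mathbf U,e_j)$ is centred given $\mathbf U$, then $\sum_{j\in R}f_j$ is a conditional expectation of $\sum_{j\le n}f_j$. Its second moment is thus at most $\sum_{j\le n}Ef_j^2$. Hence $n_c^{-1}\sum_{j\in R}e_j^2\to1$ in probability and $S=O_P(1)$, where
$$S=\frac1{\sqrt{n_c}}\sum_{j\in R}\binom{1}{u_j}e_j,\qquad V=\begin{pmatrix}1&m_n\\ m_n&m_n^2+s_n^2\end{pmatrix}.$$
Note that $\det V=s_n^2$ and $\operatorname{tr}V=t_n$.

By Chebyshev's inequality, an interval of length $4s_n$ contains at least $3n_c/4$ of the $u_j$. The Glivenko–Cantelli theorem gives $4s_n/\sqrt{2\pi}\ge3\kappa/4-o_P(1)$, which implies the bound on $s_n$.

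With probability tending to one, $u_j^2\le\frac32U_j^2+1$ for all $j$. Jensen's inequality then gives
$$e^{(t_n-1)/6}\le n_c^{-1}\sum_{j\le n}e^{1/6+U_j^2/4}\ \xrightarrow{P}\ \sqrt2\,e^{1/6}/\kappa<2/\kappa .$$
In particular $V^{-1}=O_P(1)$. The least squares formulae read
$$\binom{\hat\delta}{\hat\lambda}=\binom{\lambda\bar U}{\lambda\hat\sigma_1/\sigma_1}+\frac{\tau V^{-1}S}{\sqrt{n_c}},\qquad \hat\tau^2=\frac{\tau^2}{n_c}\Big(\sum_{j\in R}e_j^2-S^\top V^{-1}S\Big). \tag{S2}$$
This proves (a).

The first row of $V^{-1}$ is $(m_n^2+s_n^2,-m_n)/s_n^2$, and $E[\pi w^2]=(1+m^2/s^2)/\kappa$. Replacing $u_j$ by $U_j$ changes $S$ by $o_P(1)$. So (S2) also gives (b).

Under a stratified design, the log likelihood ratio of a local alternative is
$$n^{-1/2}\Big\{h_0\sum_{j\le n}U_j+\sum_{j\in R}(h_1+h_2U_j)e_j\Big\}$$
minus half its limiting variance, up to $o_P(1)$. It is asymptotically jointly normal with $Z_n$. Since $E[\pi w]=1$ and $E[\pi wU]=0$, the last claim follows from Le Cam's third lemma. ∎

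### Three lemmas

**Lemma S.1.** *If $\varphi_n$ attains $c$ at a stratified design, then $E[(1-\varphi_n)\mathbf 1\{|Z_n|>c\}]\to0$ under that design and the null law.*

*Proof.* For $h>0$, take $h_0=h\lambda/\sqrt v$ and $h_1+h_2u=h\tau w(u)/\sqrt v$. The log likelihood ratio is $hZ_n-h^2/2+o_P(1)$, and under this alternative $T_n$ is asymptotically $N(h,1)$. The limiting type-II error of $\varphi_n$ is therefore at most $\Phi(c-h)$. A change of measure gives
$$\limsup_nE[(1-\varphi_n)\mathbf 1\{Z_n>c\}]\le e^{h^2/2-hc}\,\Phi(c-h).$$
The right side tends to zero as $h\to\infty$. The lower tail is symmetric. ∎

The next bound is uniform over all data vectors. This is needed because the probabilities of a mechanism must sum to one for every $\mathbf x$.

**Lemma S.2.** *Let $q,\varepsilon,\sigma>0$, $l=\lfloor\varepsilon n\rfloor$ and $\eta_n\to0$. Let $g\ge0$ be bounded and Lipschitz. For $y\in\mathbb R^N$, call $K\subset\{1,\dots,N\}$ regular if $\max_{j\in K}|y_j|\le\log n$ and the empirical variance of $(y_j)_{j\in K}$ is within $\eta_n$ of $\sigma^2$. If $K$ is uniform among the subsets of size $N-l$, then*
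$$\limsup_n\ \sup_{N,y,x}E\Big[\mathbf 1\{K\text{ regular}\}\,g\Big(x+\frac1{\sqrt n}\sum_{j\in K}y_j\Big)\Big]\le\sup_xEg\Big(x+\sigma\sqrt{\tfrac{\varepsilon q}{\varepsilon+q}}\;\xi\Big),$$
*where $N$ ranges over $|N/n-q-\varepsilon|\le\eta_n$.*

*Proof.* Take any sequence of triples $(N,y,x)$. Setting the entries with $|y_j|>\log n$ to zero can only increase the expectation, so assume there are none. By Chebyshev's inequality, the empirical variance on $K$ then differs by $o_P(1)$ from the variance $\sigma_y^2$ of all $N$ entries. Pass to a subsequence on which $\sigma_y^2$ converges in $[0,\infty]$. If the limit is not $\sigma^2$, then $P(K\text{ regular})\to0$.

If the limit is $\sigma^2$, we use the central limit theorem for simple random sampling [15]. It states that the standardized sample sum is asymptotically normal if the sampling fraction has a limit in $(0,1)$ and $\max_j(y_j-\bar y)^2/\sum_j(y_j-\bar y)^2\to0$. Thus $n^{-1/2}\sum_{j\in K}(y_j-\bar y)$ converges in law to $N(0,\sigma^2\varepsilon q/(\varepsilon+q))$. The convergence of expectations is uniform over the translates of $g$, which absorb $x$ and the centring. ∎

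**Lemma S.3.** *Fix a stratified design. Let $I,I'$ be disjoint compact intervals of positive length, each in the interior of a limiting group with $\pi>0$. Put $q=E[\pi;U\in I]$, and let $0<\varepsilon<\min\{E[1-\pi;U\in I],\,E[\pi;U\in I']\}$. Define*
$$\gamma=\frac{\tau^2}{v}\,\frac{\varepsilon q}{\varepsilon+q}\,E[w^2\mid U\in I],\qquad\gamma'=\frac{\tau^2}{v}\,\varepsilon\,E[w^2\mid U\in I'].$$
*Let $g\ge0$ be bounded and Lipschitz with $\sup_xEg(x+\sqrt\gamma\,\xi)\le1$. Then every test attaining $c$ at the design has size at least*
$$E[g(Z')\mathbf 1\{|Z'+Z''|>c\}],$$
*where $Z'\sim N(0,1-\gamma')$ and $Z''\sim N(0,\gamma')$ are independent.*

*Proof.* We build a mechanism in two stages.

The first stage does not use the errors. Draw $r$ from the design, and put $l=\lfloor\varepsilon n\rfloor$. Draw uniform $l$-subsets
$$F\subset\{j\in r:U_j\in I'\},\qquad G\subset\{j\notin r:U_j\in I\}.$$
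Put $H=\{j\in r\cup G:U_j\in I\}$, $K_0=H\setminus G$ and $O=r\setminus(F\cup K_0)$. Then $r$ is the disjoint union of $O$, $F$ and $K_0$.

Call this stage successful if the draws are possible, all subjects with $U_j\in I$ lie in one rank group, and $\big||H|/n-q-\varepsilon\big|\le\eta_n$. If $\eta_n\to0$ slowly enough, it succeeds with probability tending to one. If it fails, output $R=r$. If it succeeds, the subjects with $U_j\in I$ have been treated symmetrically. So, given $(\mathbf U,O,F,H)$, the set $K_0$ is uniform among the subsets of $H$ of size $|H|-l$.

In the second stage, forget $K_0$. Put $y_j=\tau w(U_j)e_j/\sqrt v$ and $\sigma^2=\tau^2E[w^2\mid U\in I]/v$. For each $K\subset H$ of size $|H|-l$, let
$$Z_n'(K)=\frac{\lambda}{\sqrt{nv}}\sum_{j\le n}U_j+\frac1{\sqrt n}\sum_{j\in O\cup K}y_j ,$$
and output $R=O\cup F\cup K$ with probability
$$\frac{\mathbf 1\{K\text{ regular}\}\;g(Z_n'(K))}{(1+\zeta_n)\binom{|H|}{l}}. \tag{S3}$$
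By Lemma S.2 there are constants $\zeta_n\to0$ for which these probabilities sum to at most one, whatever the errors. With the remaining probability, output $R=O\cup H$.

Every output has $n_c$ elements. The probability (S3) involves only the errors in $O\cup K$, and the remaining probability involves only those in $O\cup H$. Thus each output probability depends only on values observed under that output. This survives averaging over the first stage, so Assumptions 1 and 2 hold.

The rejection probability under this mechanism is at least
$$(1+\zeta_n)^{-1}E_{\rm design}\big[\mathbf 1\{\text{success},\ K_0\text{ regular}\}\,g(Z_n'(K_0))\,\varphi_n\big].$$
Under the design, the errors are independent of $\mathbf U$ and of the sets drawn. Hence $K_0$ is regular with probability tending to one, if $\eta_n\to0$ slowly enough. Conditioning on $\mathbf U$ and the sets shows that $(Z_n'(K_0),\,Z_n-Z_n'(K_0))$ converges in law to $(Z',Z'')$. Lemma S.1 completes the proof. ∎

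### Proof of Theorem 3.1

Write $z=z_{1-\alpha/2}$. If $m=0$, then $w\equiv1/\kappa$. Taking $a_j=it/\sqrt{n_c}$ in (S1) shows that, under every mechanism, $n_c^{-1/2}\sum_{j\in R}e_j$ is standard normal and independent of $\mathbf U$. So $Z_n$ is asymptotically standard normal. By Proposition 2.1(b), the test $\mathbf 1\{|T_n|>z\}\mathbf 1_{\mathcal E_n}$ is valid, and it attains $z$.

If $m\ne0$, then $w^2$ is not constant on any interval. Inside a group with $\pi>0$, choose $I,I'$ with $E[w^2\mid U\in I]>E[w^2\mid U\in I']$. For small $\varepsilon$ we have $\gamma>\gamma'$. Lemma S.3 applies to
$$g(x)=\frac{1+\cos\omega x}{1+e^{-\omega^2\gamma/2}} .$$
Given $Z'+Z''=x$, the law of $Z'$ is $N((1-\gamma')x,\gamma'(1-\gamma'))$. With $\omega'=(1-\gamma')\omega$, a test attaining $z$ therefore has size at least
$$\frac{\alpha+2e^{-\omega^2\gamma'(1-\gamma')/2}\int_z^\infty\cos(\omega'x)\phi(x)\,dx}{1+e^{-\omega^2\gamma/2}} .$$
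By partial integration, the integral is $-\sin(\omega'z)\phi(z)/\omega'+O(\omega^{-2})$. Take $\omega$ large with $\sin(\omega'z)=-1$. Since $\gamma>\gamma'(1-\gamma')$, the ratio exceeds $\alpha$. ∎

### Proof of Theorem 3.2

(a) The test attains $c$ because $P(\mathcal E_n)\to1$ under the design. Put $v_n=\lambda^2+\tau^2n^{-1}\sum_{j\in R}w(U_j)^2$. By (S1), under every mechanism,
$$E\big[\cosh(tZ_n)\,e^{-t^2v_n/(2v)}\big]=1 .$$
On $\mathcal E_n$ we have $v_n=v+o_P(1)$ and $T_n=Z_n+o_P(1)$. Markov's inequality bounds the size by $e^{t^2/2}/\cosh(tc)$ for every $t$.

(b) For small $a>0$, take $\pi=1/2$ on $[1,1+3a]$, $\pi=a^2$ on $[2-a,3+a]$, and $\pi=0$ elsewhere. As $a$ varies, $\kappa=E\pi(U)$ takes all sufficiently small values. As $a\to0$,
$$\kappa\asymp a,\qquad m=1+O(a),\qquad\kappa s^2\asymp a^2 .$$
Hence $w=O(a^{-1})$ on the first interval and $|w|\asymp a^{-2}$ on the second.

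Choose $I=[2,3]$, $I'=[1+a,1+2a]$ and $\varepsilon=a^{3/2}$. Then $q\asymp a^2$ and $v\sim\tau^2qE[w^2\mid U\in I]\asymp a^{-2}$. Consequently $\gamma\to1$ and $\gamma'\to0$.

Fix $\gamma_0\in(0,1)$ and a smooth probability density $f$ with compact support in $(c,\infty)$. Put
$$g(x)=\sqrt{2\pi\gamma_0}\;\frac{f(|x|)}{M(|x|/\sqrt{\gamma_0})}.$$
This function is bounded and Lipschitz. By the definition of $M$,
$$Eg(x+\sqrt{\gamma_0}\,\xi)=\int f(y)\,\frac{e^{-(x-y)^2/(2\gamma_0)}+e^{-(x+y)^2/(2\gamma_0)}}{M(y/\sqrt{\gamma_0})}\,dy\le1 .$$
A further convolution gives the same bound for every $\gamma\ge\gamma_0$. As $a\to0$, the lower bound of Lemma S.3 tends to
$$Eg(\xi)=\int f(y)\,\frac{2\sqrt{\gamma_0}\,e^{-y^2/2}}{M(y/\sqrt{\gamma_0})}\,dy .$$
This exceeds $\Lambda(c)-\eta$ if $\gamma_0$ is close to one and $f$ is concentrated near $c$. ∎

### Proof of Theorem 4.1

*Part (a).* By (S1), $E\exp(\theta^\top S-\theta^\top V\theta/2)=1$ for all $\theta\in\mathbb R^2$. Integrating over $\theta\sim N(0,\nu^{-1}I_2)$ gives
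$$E\big[\det(I_2+V/\nu)^{-1/2}\exp\{S^\top(V+\nu I_2)^{-1}S/2\}\big]=1 .$$
Take $\nu_k=e^{-2k}/k$ for $k\ge1$. By Markov's inequality and a union bound, with probability at least $1-\alpha/2$ the variable in brackets is at most $2k(k+1)/\alpha$ for all $k$.

For $k=k_n$, the smallest eigenvalue of $V$ is at least $s_n^2/t_n\ge e^{-2k}=k\nu_k$. Thus $V+\nu_kI_2\preceq(1+1/k)V$ and $\det(I_2+V/\nu_k)^{1/2}\le(k+1)s_ne^{2k}$. On the event above, it follows that
$$S^\top V^{-1}S\le C_n^2-z_{1-\alpha/4}^2 .$$
By (S2), the Cauchy–Schwarz inequality and Proposition 2.1(a),
$$T_n^2\le n\bar U^2+S^\top V^{-1}S+o_P(1).$$
Since $n\bar U^2\sim\chi_1^2$, the test is valid.

*Upper bound in (c).* We have $s_ne^{2k_n}\le t_ne^{k_n+1}$. By Proposition 2.1(a), with probability tending to one $C_n^2$ is at most a constant $\bar c^{\,2}=2\log(1/\kappa)+O(\log\log(1/\kappa))$. So $\mathbf 1\{|T_n|>\bar c\}$ is valid, and $c_{\rm all}\le\bar c$.

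*Part (b).* From here on, limits and order symbols refer to $n\to\infty$ followed by $\kappa\to0$. Put
$$\omega=\frac1{\log(1/\kappa)},\qquad\beta=\frac\omega\kappa,\qquad b=\frac\beta{\sqrt{\kappa n}},\qquad J_j=\omega^{-2}+jb^2 ,$$
and $L=\log(1+\beta^2\omega^2)\sim2\log(1/\kappa)$.

Start at $x_0=1$. At step $j=1,\dots,n_c$, select the unused subject whose value $U_{(j)}$ is nearest to $x_{j-1}$. Observe its error $e_{(j)}$, and set
$$x_j=x_{j-1}-b\,e_{(j)}/J_j .$$
Under the null law the $e_{(j)}$ are i.i.d. standard normal and independent of $\mathbf U$. The martingale $x_j$ has variance at most $\omega^2$, so $\max_j|x_j-1|=o_P(1)$.

With probability tending to one, every interval of half-width $20\kappa$ centred in $[0,2]$ contains more than $n_c$ of the $U_j$. Let $\Delta_j$ be $U_{(j)}-x_{j-1}$ truncated at $\pm20\kappa$. The event $\mathcal G$ that no truncation occurs then has probability tending to one.

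Put $d_j=x_j-x_{n_c}$. These variables are centred and jointly normal, with
$$\operatorname{Cov}(d_i,d_j)=\sum_{l>i\vee j}b^2/J_l^2\le1/J_{i\vee j}.$$
Hence $b^2\sum_jd_{j-1}^2$ has mean $L+O(1)$ and variance at most $4L+o(1)$. Also $b\,n_c^{-1/2}\sum_jd_{j-1}$ has $L^2$ norm at most $2+o(1)$.

Since $be_{(j)}=J_j(d_{j-1}-d_j)$, summation by parts gives
$$2b\sum_jd_{j-1}e_{(j)}=J_0d_0^2+b^2\sum_jd_{j-1}^2+\sum_j\frac{b^2e_{(j)}^2}{J_j}=2L(1+o_P(1)).$$
The $\Delta_j$ are predictable and $b^2\sum_j\Delta_j^2\le400\omega^2$, so $b\sum_j\Delta_je_{(j)}=o_P(1)$. On $\mathcal G$ we have $U_{(j)}-x_{n_c}=d_{j-1}+\Delta_j$. Centring at the mean $\bar U_R$ of the complete pairs changes the sums by $O_P(1)$. Therefore
$$b^2\sum_j(U_{(j)}-\bar U_R)^2=L(1+o_P(1)),\qquad b\sum_j(U_{(j)}-\bar U_R)e_{(j)}=L(1+o_P(1)).$$
So the least squares slope of $e$ on $U$ is $b(1+o_P(1))$. Moreover $m_n=1+o_P(1)$ and $s_n^2=L\beta^{-2}(1+o_P(1))=o_P(1)$. By (S2), $\hat\delta=-\tau b(1+o_P(1))$, while the denominator of $T_n$ is $\tau bL^{-1/2}(1+o_P(1))$. This proves (b).

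*Lower bound in (c).* Keep the same mechanism. Draw $\vartheta\sim N(1,\omega^2)$ and use the local alternative with $E[e_j\mid U_j]=b(U_j-\vartheta)$ and $h_0=0$. Let $Q$ be the resulting mixture law of $(\mathbf U,e_{(1)},\dots,e_{(n_c)})$, which determines the observed data. Define $Q'$ and $Q''$ by changing the conditional mean of $e_{(j)}$ to $b(x_{j-1}-\vartheta)$ and $b(x_{j-1}+\Delta_j-\vartheta)$, respectively.

Under $Q'$, induction shows that the posterior of $\vartheta$ after $j$ steps is $N(x_j,1/J_j)$. The $e_{(j)}$ are thus independent $N(0,1+b^2/J_{j-1})$, and independent of $\mathbf U$. We now compare the laws in turn:

- The Kullback–Leibler divergence of $Q'$ from the null law is at most $n_cb^4\omega^4/4\to0$.
- The divergence of $Q''$ from $Q'$ is at most $n_cb^2(20\kappa)^2/2\le200\omega^2\to0$.
- $Q$ and $Q''$ have the same density on $\mathcal G$.

So the total variation distance between $Q$ and the null law tends to zero.

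Fix $\eta>0$ and let $c\le(1-\eta)\sqrt L$. By (b), $Q(|T_n|>c)\to1$. If $\varphi_n$ attains $c$ at this mechanism, Fatou's lemma gives $E_Q\varphi_n\to1$. If it is valid, then $E_Q\varphi_n\le\alpha+o(1)$. For small $\kappa$ it cannot be both. ∎

### Proof of Theorem 4.2

We construct a sequential mechanism under which null data look like data from an alternative at a randomly chosen stratified design. Limits again refer to $n\to\infty$ followed by $\kappa\to0$.

*Step 1: parameters.* Let $k$ be the largest integer with $k^{2k+4}\le1/(30\kappa)$. Put
$$B=k^2,\qquad\eta=B^{-k-2},\qquad\theta=\frac1{12\sqrt{\log k}} .$$
Since $2k\log k\sim\log(1/\kappa)$,
$$\theta\sqrt k\sim\frac{\sqrt{\log(1/\kappa)}}{12\sqrt2\,\log\log(1/\kappa)} . \tag{S4}$$
*Cell $x$* consists of the subjects whose ranks lie in $(n\Phi(x),n\Phi(x+\eta)]$. All cells used below lie in $[1,2]$, and each has more than $n_c$ members because $\phi(2)\eta>\kappa$.

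Put $n_0=n_c/\sum_{i=1}^{k+1}B^{2i}$ and $b=\theta/\sqrt{n_0}$. Choose integers $n_1,\dots,n_{k+1}$ with sum $n_c$ and $|n_i-B^{2i}n_0|\le1$.

Let $f(y)$ be proportional to $e^{\theta y-\theta^2/2}$ for $|y|\le3\sqrt{\log k}$ and to $1$ otherwise, with one normalizing constant chosen so that $Ef(\xi)=1$. For large $k$,
$$\tfrac12\le f\le\tfrac32,\qquad E\big|f(\xi)-e^{\theta\xi-\theta^2/2}\big|=O(k^{-4}). \tag{S5}$$

*Step 2: the mechanism.* Start with $x_1=1$. In round $i=1,\dots,k$:

1. By simple random sampling, raise the number of complete pairs in each of the cells $x_i$ and $x_i+B^{-i}$ to $n_i$.
2. Give the right cell the score $n_i^{-1/2}\sum e_j$ and the left cell the score $-n_i^{-1/2}\sum e_j$, summing over its complete pairs.
3. Close one of the two cells. A cell with score $Y$, whose competitor has score $Y'$, is closed with probability $\{1+f(Y)-f(Y')\}/2$. The other cell stays open and becomes $x_{i+1}$.

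Finally, raise the number of complete pairs in cell $x_{k+1}$ to $n_{k+1}$.

Closed cells are never revisited, so the total is $n_c$. The cell closed in round $i$ lies at signed distance $\pm B^{-i}(1+O(1/B))$ from $x_{k+1}$, with the plus sign if it was the right cell.

*Step 3: the null law of the data.* Condition on $\mathbf U$. Densities of error vectors are taken relative to i.i.d. standard normal errors. Call the sample in a cell *fresh* if it is a uniform subset with such errors, independent of the earlier closing decisions and of the data in all other cells.

Suppose both samples in round $i$ are fresh. Then each side is closed with probability $1/2$. Given the side, the errors of the closed cell have density $f(Y)$. Given these as well, the errors of the open cell have density $\{1+f(Y)-f(Y')\}/f(Y)\le4$.

Now enlarge the open sample to size $n_{i+1}$ and forget which members were drawn first. Neither the later decisions nor the observed data use this information. The density of the enlarged error vector is the average of the previous density over all its $n_i$-subsets. This is a U-statistic of order $n_i$. Its variance is at most $n_i/n_{i+1}$ times the variance of its kernel [16], hence at most $4n_i/n_{i+1}$. So the enlarged sample is within total variation distance $(1+o(1))/B$ of a fresh one.

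We replace it by a fresh sample after each round. Later steps are Markov kernels and do not increase total variation distance, so the total cost is $O(k/B)=o(1)$. By (S5), replacing $f$ by $e^{\theta y-\theta^2/2}$ in the laws of the closed cells costs a further $O(k^{-3})$.

In the resulting law, the $k$ sides are independent fair coins, and each cell carries a simple random sample. The errors are independent normal with variance one. Their mean is $\pm\theta/\sqrt{n_i}$ in the cell closed in round $i$, and zero in the last cell.

Finally, replace these means by $b(U_j-x_{k+1})$. By the distances found in Step 2, the squared Euclidean distance between the two mean vectors is
$$O(k\theta^2B^{-2})+O(b^2n_{k+1}\eta^2)+o_P(1)=o_P(1).$$
Thus the null law of the observed data is within total variation distance $o(1)$ of a uniform mixture $Q$ of $2^k$ laws. Each of them combines a stratified design with the local alternative $E[e_j\mid U_j]=b(U_j-x_{k+1})$.

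*Step 4: power.* Uniformly over the $2^k$ designs,
$$b^2\sum_{j\in R}(U_j-x_{k+1})^2=k\theta^2(1+o_P(1)),\qquad\frac b{\sqrt{n_c}}\sum_{j\in R}(U_j-x_{k+1})=O_P(\theta/B).$$
Hence $b^2n_cs^2\sim k\theta^2$, $s\to0$ and $m\to1$. This gives $v/n\sim\tau^2b^2/(k\theta^2)$, while $\delta=-\tau bx_{k+1}\sim-\tau b$. By Proposition 2.1, $T_n$ is asymptotically normal with variance one and mean $-(1+o(1))\theta\sqrt k$.

Let $c\le\sqrt{\log(1/\kappa)}/\{20\log\log(1/\kappa)\}$. Since $12\sqrt2<20$, (S4) gives $Q(|T_n|>c)\to1$. A test attaining $c$ at all stratified designs therefore has $E_Q\varphi_n\to1$. By Step 3, its rejection probability under the null law and our sequential mechanism also tends to one. For small $\kappa$ it is not valid. ∎
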